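# Exact Stability Radii of Discrete-Time MJLSs with Structured Dynamic Uncertainty and an Ergodic, Nondeterministic Markov Chain on a Borel Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stability radius of a stable, strictly causal Markov jump linear system (MJLS) whose uncertainty consists of stable finite-dimensional MJLSs driven by the same chain. The chain is ergodic on a Borel space, has a transition density, and is not a deterministic cycle. The uncertainty may have any linear structure and may range over any bounded neighbourhood of zero described by a linear matrix inequality (LMI). A convex test with one constant multiplier is shown to give the radius exactly. Beyond the radius, some uncertainty produces exponential growth almost surely. In particular, the scaled small gain condition is exact for any number of full or repeated blocks. For finite chains the test is an LMI of polynomial size and, under norm bounds, uncertainties of polynomial order already determine the mean-square radius. On every deterministic cycle the test can be infinitely conservative. Two networked control systems (NCSs) illustrate the results.

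## 1 Introduction

Markov jump linear systems describe plants whose dynamics switch at random, for instance because of delays or losses in a network. Their robustness analysis rests largely on small gain theorems (see Dragan et al., 2010; Aberkane and Dragan, 2015). Xiao et al. (2025) proved such a theorem for two MJLSs driven by one chain on a Borel space, and deduced a lower bound for the stability radius. Bounds of this kind are conservative for static perturbations (see Todorov and Fragoso, 2013), and they ignore any structure of the uncertainty. We ask for the exact margin of that interconnection when the uncertain MJLS is structured.

Without jumps, there are two classical answers. For time-invariant uncertainty the margin is given by the structured singular value. It equals its scaled upper bound only for a few small block structures (Packard and Doyle, 1993), and it is NP-hard to compute (Toker and Özbay, 1998). For block-diagonal, norm-bounded operators with arbitrary time variation, constant scalings are exact (Megretski and Treil, 1993; Shamma, 1994; Paganini, 1996; Ball et al., 2014). Related exactness results cover slow variation (Poolla and Tikku, 1995), self-adjoint blocks (Meinsma et al., 2000), a single integral quadratic constraint (Khong and Kao, 2019), and linear pencils on operator space balls (Shalit and Shamovich, 2025). For jump systems, necessary and sufficient conditions are known when the uncertainty is an arbitrary signal obeying integral quadratic constraints (Li et al., 2007).

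The uncertainties considered here are finite-dimensional, and their coefficients depend on the current mode only. With one mode they are time-invariant, so the problem looks at least as hard as computing the structured singular value. We show that any randomness in an ergodic chain makes it convex. For a stable, strictly causal plant and an ergodic chain with a transition density, the contributions are the following.

- Unless the chain is a deterministic cycle, the radius for every linear structure and every bounded LMI-described neighbourhood of zero is given by a constant multiplier from an explicit semidefinite-representable cone. The mean-square and almost sure radii coincide (Theorems 1 and 2).
- For these chains, constant scalings are exact for all block-diagonal structures (Corollary 1). One full block gives the converse of the small gain theorem of Xiao et al. (2025).
- If the chain is also finite and the uncertainty is norm-bounded, uncertainties of polynomial order determine the mean-square radius (Theorem 3).
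- On each deterministic cycle the formula fails, by an infinite factor in the worst case (Proposition 4).

The radius for static perturbations is not determined here. Our formula bounds it from below.

The main new tool is Proposition 1. It realizes an arbitrary matrix acting on worst-case signals by an MJLS, while nearly preserving every LMI constraint. Its closest precedent is Theorem 3.9 of Augat et al. (2020), on norm-preserving noncommutative interpolation at irreducible coisometries, whose mechanism also underlies Appendix E. We further borrow markers from finitary coding (Keane and Smorodinsky, 1977), the energy balance of the least-mean-squares filter (Hassibi et al., 1996), and the idea of nearly positive interpolation (Blecher and Read, 2014). The multipliers are full-block multipliers (Scherer, 2001), certified as in the convex Positivstellensatz (Helton et al., 2012). Their sufficiency follows the homotopy argument of Megretski and Rantzer (1997).

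Section 2 fixes the model. Section 3 proves the converse small gain theorem, and Section 4 computes the radii. Section 5 treats the state-space test, finite chains and deterministic cycles. Section 6 gives the examples, and Section 7 concludes.

## 2 Preliminary Results

### 2.1 Notations and the Markov Chain

All spaces are real unless stated otherwise. We write $\operatorname{sym}M=(M+M^\top)/2$, and $e_a$ for the standard basis vectors. A scalar operator acts on vector signals componentwise.

Let $\vartheta(k)$, $k\ge0$, be a Markov chain on a Borel space $\Theta$ with kernel $\mathbb G$. Write $\mathbf E_\ell$ for expectation given $\vartheta(0)=\ell$, and $\mathcal E(P)(\ell)=\int P(t)\,\mathbb G(\ell,dt)$.

**Assumption 1.** Each $\mathbb G(\ell,\cdot)$ has a density with respect to a $\sigma$-finite measure $\mu$. There is an invariant probability $\pi$ equivalent to $\mu$, and the stationary chain is ergodic.

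**Assumption 2.** There is a Borel set $\Lambda$ with $0<\mathbb G(\ell,\Lambda)<1$ for all $\ell$ in a set of positive measure.

Assumption 1 is in force throughout. For finite chains it means irreducibility. Assumption 2 excludes only deterministic cycles. Indeed, if it fails, then $\mathbb G(\ell,\cdot)$ is a point mass for almost every $\ell$. These points are atoms of $\pi$, so $\pi$ is purely atomic, and by invariance and ergodicity its atoms form one finite cycle.

We take $\vartheta(0)\sim\pi$. An equivalent initial law gives unitarily equivalent input-output operators. The space $l^2$ consists of the signals adapted to the chain with $\|v\|^2=\sum_k\mathbf E|v(k)|^2<\infty$. The Gram matrix of $y\in l^2$ is
$$\Gamma(y)=\sum_k\mathbf E\{y(k)y(k)^\top\}.$$
For a matrix function, $P\gg0$ means that $P(\ell)\ge cI$ almost everywhere for some $c>0$.

### 2.2 Model Description and Basic Definitions

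A *system* is a finite-dimensional MJLS
$$x(k+1)=A(\vartheta(k))x(k)+B(\vartheta(k))v(k),\qquad z(k)=C(\vartheta(k))x(k)+D(\vartheta(k))v(k)\tag{1}$$
with bounded measurable coefficients. It is *strictly causal* if $D=0$. It is *stable* if its free motion is exponentially mean-square stable (EMSS), that is, $\mathbf E_\ell|x(k)|^2\le c\alpha^k|x(0)|^2$ for almost every $\ell$ and some $\alpha<1$. A system and its zero-state input-output operator are denoted by the same letter.

The plant $G$ is stable and strictly causal, with $x\in\mathbb R^n$ and $v,z\in\mathbb R^r$. It is connected to
$$v=\Delta z,\qquad \Delta=\sum_{i=1}^dE_i\otimes\delta_i.\tag{2}$$
Here the $E_i\in\mathbb R^{r\times r}$ are given, and the $\delta_i$ are unknown stable scalar systems. The loop state $\hat x$ comprises $x$ and the states of $r$ copies of each $\delta_i$.

Given $F_1,\dots,F_d\in\mathbb R^{m\times m}$, the *size* of a tuple $\delta$ of operators on a Hilbert space is
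$$\nu(\delta)=\sup_{\|y\|=1}\Big\langle y,\sum_i(F_i\otimes\delta_i)y\Big\rangle.\tag{3}$$
Thus $\nu(\delta)\le\beta$ is the LMI $\operatorname{sym}\sum_iF_i\otimes\delta_i\le\beta I$. The following boundedness condition is also in force throughout.

**Assumption 3.** $\nu(X)>0$ for every nonzero tuple $X$ of square matrices of a common size.

Then $\nu$ is nonnegative and Lipschitz, and its sublevel sets are compact for each matrix size. Also $\nu(\Xi^*\delta\,\Xi)\le\nu(\delta)$ for every contraction $\Xi$.

**Remark 1.** For linearly independent $F_i'$, the choice $F_i=\begin{bmatrix}0&2F_i'\\0&0\end{bmatrix}$ gives the norm
$$\nu(\delta)=\Big\|\sum_iF_i'\otimes\delta_i\Big\|.\tag{4}$$
This covers the $H_\infty$ norm of $\Delta$ under any block, sparsity or repetition pattern, as well as entrywise bounds. Block-diagonal $F_i$ give the maximum of several expressions (3). A gain bound can therefore be combined with, for example, a bound on the shortage of passivity.

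**Definition 1.** A sequence $\hat x$ *grows exponentially* if $\limsup_k k^{-1}\log|\hat x(k)|>0$ almost surely. The stability radii are
$$r_{\rm ms}=\inf\{\nu(\delta):\text{the loop (2) is not EMSS}\},$$
$$r_{\rm as}=\inf\{\nu(\delta):\hat x\text{ grows exponentially from some deterministic initial state}\}.$$

Clearly $r_{\rm ms}\le r_{\rm as}$.

### 2.3 Some Preliminary Robustness Results

**Lemma 1.** Stable systems are bounded on $l^2$, and their sums and cascades are stable. If $K$ is stable and strictly causal and $I-K$ is invertible on $l^2$, then the system obtained by feeding the output of $K$ back to its input is stable.

*Proof.* See Appendix A. ∎

The following bounded real lemma is Proposition 5 of Xiao et al. (2025) after a Schur complement. It builds on Xiao et al. (2024). We use it only in Proposition 3.

**Lemma 2.** A strictly causal system (1) is stable with norm less than one if and only if there is a bounded measurable $P\gg0$ with
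$$[A\ B]^\top\mathcal E(P)[A\ B]+\operatorname{diag}(C^\top C-P,-I)\ll0.$$

## 3 The Converse Small Gain Theorem

The destabilizing uncertainties come from the following interpolation result.

**Proposition 1.** Let Assumption 2 hold. Let $H$ be a stable system with output in $\mathbb R^h$ such that $\sum_j\Gamma(Hv^j)=I_h$ for finitely many $v^j\in l^2$. For every $\eta>0$ there exist

- an adapted input $v$, with each $v(k)$ bounded, and its response $y=Hv$,
- a contraction $\Xi:l^2(\mathbb R)\to l^2(\mathbb R^h)$,
- stable scalar systems $\delta_X$, one for each $X\in\mathbb R^{h\times h}$,

with the following properties.

(a) $\|\delta_X-\Xi^*X\Xi\|\le\eta\|X\|$.

(b) For each $\xi\in\mathbb R^h$ there is a deterministic initial state from which $\delta_X$ maps $\xi^\top y$ to $(X\xi)^\top y$. If $\xi\ne0$, the state of $\delta_X$ then grows exponentially.

A system of the form (1) has no clock, and its response to an input cannot depend on the modes that preceded that input. The next lemma uses the randomness of the chain to overcome both obstacles.

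**Lemma 3.** In the setting of Proposition 1, let $\eta>0$. There are stopping times $\tau_1<\tau_2<\cdots$, called *ticks*, such that $\tau_j/j$ converges almost surely to a finite constant $\bar\tau$. Let $\mathcal S$ be the closed subspace of $l^2$ signals that vanish off the ticks. There are also stable systems $V,N$ and bounded operators $J_\rho,M_\rho$, $0<\rho\le1$, with $J_\rho$ scalar, such that:

(i) $N(\xi u)=\xi^\top HVu$ for $\xi\in\mathbb R^h$ and scalar signals $u$.

(ii) $J_\rho$ and $M_\rho$ map $l^2$ into $\mathcal S$. They are stable, strictly causal systems for $\rho<1$, and they converge in norm to $J=J_1$ and $M=M_1$ as $\rho\uparrow1$.

(iii) If $s$ vanishes off the ticks, then $(J_\rho s)(\tau_1)=0$ and
$$(J_\rho s)(\tau_{j+1})=\pm\rho^{\tau_{j+1}-\tau_j}s(\tau_j),$$
with signs that depend only on the chain. From a suitable deterministic initial state, the free response of $J_\rho$ is a single pulse $\rho^{\tau_1}$ at time $\tau_1$.

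(iv) For $\mathbb R^h$-valued $s\in\mathcal S$ and scalar $e\in l^2$,
$$\big|\,\|Ns\|-\|s\|\,\big|\le\eta\|s\|,\qquad|\langle Js,Me\rangle-\langle Ns,e\rangle|\le\eta\|s\|\|e\|.$$

*Proof.* See Appendix B. ∎

*Proof of Proposition 1.* Apply Lemma 3 with small $\eta$. The constants in $O(\cdot)$ below are absolute, so it suffices to prove (a) with $O(\eta)$. By (iii), $J$ is an isometry on $\mathcal S$. Put $N_0=N|_{\mathcal S}$ and $\kappa=\max(1,\|M\|)$.

*Step 1: a filter.* For $0<\varepsilon\le\eta^2/\kappa^2$, consider
$$s=Js+\varepsilon M(z-Ns).\tag{5}$$
Its loop operator $K_\varepsilon=J-\varepsilon MN$ maps $l^2$ into $\mathcal S$. For $s\in\mathcal S$, (iv) gives
$$\|K_\varepsilon s\|^2=\|s\|^2-2\varepsilon\langle Js,MNs\rangle+\varepsilon^2\|MNs\|^2\le(1-\varepsilon)\|s\|^2.\tag{6}$$
Hence $I-K_\varepsilon$ is invertible, and (5) defines a bounded operator $L_\varepsilon:z\mapsto s\in\mathcal S$.

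Let $f_\varepsilon(\zeta)=\varepsilon\zeta/(1-(1-\varepsilon)\zeta)$. The operator $f_\varepsilon(J)$ is a contraction on $\mathcal S$. We claim that
$$\|L_\varepsilon-f_\varepsilon(J)N_0^*\|=O(\eta).\tag{7}$$
The signal $s^0=f_\varepsilon(J)N_0^*z$ solves $s^0=Js^0+\varepsilon J(N_0^*z-s^0)$. Therefore $\tilde s=s-s^0$ solves
$$\tilde s=K_\varepsilon\tilde s+\varepsilon\varphi,\qquad\varphi=M(z-Ns^0)-J(N_0^*z-s^0).$$
Here $\|\varphi\|=O(\kappa)\|z\|$, and by (iv),
$$\langle J\tilde s,\varphi\rangle=\langle\tilde s,(I-N_0^*N_0)s^0\rangle+O(\eta)\|\tilde s\|\|z\|=O(\eta)\|\tilde s\|\|z\|.$$
Expand $\|\tilde s\|^2$, use (6) and $\varepsilon\kappa^2\le\eta^2$, and divide by $\varepsilon$. This gives
$$\|\tilde s\|^2\le O(\eta)\|\tilde s\|\|z\|+O(\eta^2)\|z\|^2,$$
which proves (7).

*Step 2: averaging over time scales.* For complex $\zeta$ with $|\zeta|=1$ we have $|1-(1-\varepsilon)\zeta|\ge\max(\varepsilon,|1-\zeta|/2)$. Consequently
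$$|f_\varepsilon(\zeta)|\le\min\Big(1,\frac{2\varepsilon}{|1-\zeta|}\Big),\qquad|1-f_\varepsilon(\zeta)|\le\frac{|1-\zeta|}{\varepsilon}.$$
So $f_\varepsilon(\zeta)$ is within $\eta$ of $\{0,1\}$ unless $\eta\varepsilon<|1-\zeta|<2\varepsilon/\eta$.

Take $q=\lceil1/\eta\rceil$, $\varepsilon_1=\eta^2/\kappa^2$ and $\varepsilon_{i+1}=\eta^2\varepsilon_i/2$. The exceptional intervals are then disjoint. Hence $f=q^{-1}\sum_{i\le q}f_{\varepsilon_i}$ is within $2\eta$ of $[0,1]$ on the unit circle.

An isometry extends to a unitary operator, so the complex numerical range of $f(J)$ is also within $2\eta$ of $[0,1]$. Discard the skew part of $f(J)$ and truncate the spectrum of its symmetric part. This gives a self-adjoint scalar operator $0\le Q\le I$ on $\mathcal S$ with $\|f(J)-Q\|\le4\eta$. Since $Q$ commutes with $X$, (7) yields
$$\Big\|NX\,\frac1q\sum_iL_{\varepsilon_i}-\Xi^*X\Xi\Big\|=O(\eta)\|X\|,\qquad\Xi=\frac{Q^{1/2}N_0^*}{1+\eta}.\tag{8}$$

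*Step 3: stable realization and growth.* Replace (5) by
$$s=\lambda\,[J_\rho s+\varepsilon_iM_\rho(z-Ns)].\tag{9}$$
Choose $\lambda>1>\rho$ with $\lambda\rho^{\bar\tau}>1$, both close to one. By (ii) and (6), each of the $q$ loop operators still maps $l^2$ into $\mathcal S$ and is a strict contraction there. By Lemma 1 each filter (9) is stable, and we can keep it within $\eta$ of $L_{\varepsilon_i}$. Let $\delta_X$ be the average of these filters, followed by $X$ and then by $N$. Then (8) gives (a).

Let $u$ solve $u=\lambda J_\rho u$ from the initial state in (iii). It vanishes off the ticks and $|u(\tau_j)|=\lambda^j\rho^{\tau_j}$, so it grows exponentially. Put $v=Vu$ and $y=Hv$. By (i), $\xi^\top y=N(\xi u)$.

Feed this signal to (9). Start the $a$-th copy of $J_\rho$ from $\xi_a$ times the above state, and all other states from zero. Then $s=\xi u$ solves (9) with $z-Ns=0$, and by strict causality it is the only solution. The output of $\delta_X$ is therefore $N(X\xi u)=(X\xi)^\top y$. Finally, $s(k)$ is a bounded linear function of the filter state, which proves (b). ∎

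We now describe the obstruction to robust stability. Define the compact convex set
$$\mathcal K=\overline{\operatorname{conv}}\,\{\Gamma(\operatorname{col}(Gv,v)):\|v\|=1\}.$$

**Definition 2.** A tuple $X$ of $h\times h$ matrices *balances* $\Gamma$ if $\Gamma=YY^\top$ for some $Y=\operatorname{col}(Y_z,Y_v)\in\mathbb R^{2r\times h}$ with
$$Y_v=\sum_iE_iY_zX_i^\top.\tag{10}$$

Equation (10) is (2) with the signals replaced by the rows of $Y$.

**Lemma 4.** Suppose that $X$ balances an element of $\mathcal K$, and let $\eta>0$. Then (10) holds for some $Y\in\mathbb R^{2r\times h}$ and some tuple $\hat X$, with $h\le2r$, $Y_z\ne0$ and $\nu(\hat X)\le\nu(X)+\eta$. Moreover, there are an orthogonal projection $O$ in $\mathbb R^r$ and a stable system $H$ with $n$ states such that
$$\operatorname{col}(GO,O)=YH,\qquad\sum_j\Gamma(Hv^j)=I_h$$
for finitely many $v^j\in l^2$.

*Proof.* See Appendix C. ∎

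**Theorem 1.** Let Assumptions 1–3 hold. If $X$ balances an element of $\mathcal K$, then $r_{\rm as}\le\nu(X)$.

*Proof.* Apply Lemma 4, and then Proposition 1 to $H$. Set $\delta_i=\delta_{\hat X_i}$. By (a) we can arrange that $\nu(\delta)\le\nu(\hat X)+\eta\le\nu(X)+2\eta$.

With $v$ and $y$ from Proposition 1, the plant maps the input $Ov=Y_vy$ to $z=Y_zy$. By (b), suitably initialized copies of $\delta_i$ map $z$ to $Y_z\hat X_i^\top y$. By (10), the output of $\Delta$ is $Y_vy$. We have thus found a free motion of the loop. Since $Y_z\ne0$, the state of at least one copy grows exponentially. Let $\eta\to0$. ∎

## 4 Stability Radii

Let $S_0,\dots,S_d\in\mathbb R^{r\times(d+1)r}$ select the $d+1$ blocks of a vector in $\mathbb R^{(d+1)r}$, and put $S=\operatorname{col}(S_0,\sum_{i\ge1}E_iS_i)$. For a symmetric matrix $\Omega$ made of $m\times m$ blocks $\Omega_{ab}$ of order $(d+1)r$, put $\Phi_\Omega(F)=\sum_{a,b}F_{ab}\Omega_{ab}$.

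**Definition 3.** For $\beta>0$, the cone $\mathcal M_\beta$ consists of the symmetric $\Pi\in\mathbb R^{2r\times2r}$ for which there are $\Omega\ge0$ and $K_1,\dots,K_d\in\mathbb R^{(d+1)r\times r}$ with
$$\Phi_\Omega(F_i)=K_iS_0\quad(1\le i\le d),\qquad S^\top\Pi S\ge\beta\,\Phi_\Omega(I)-\operatorname{sym}\sum_iK_iS_i.\tag{11}$$

Write $\sigma_\Pi(z,v)=\langle\operatorname{col}(z,v),\Pi\operatorname{col}(z,v)\rangle$. For operators $\delta_i$ on any Hilbert space,
$$\Pi\in\mathcal M_\beta,\quad\nu(\delta)\le\beta\quad\Longrightarrow\quad\sigma_\Pi(z,\Delta z)\ge0\ \text{ for all }z.\tag{12}$$
Indeed, factoring $\Omega$ gives $\Phi_\Omega(F)=\sum_jL_j^\top FL_j$ for some matrices $L_j$. With $w=\operatorname{col}(z,\delta_1z,\dots,\delta_dz)$ we have $S_0\delta_iw=S_iw$. Hence
$$0\le\sum_j\Big\langle L_jw,\Big(\beta I-\sum_iF_i\otimes\delta_i\Big)L_jw\Big\rangle=\Big\langle w,\Big(\beta\Phi_\Omega(I)-\sum_iK_iS_i\Big)w\Big\rangle\le\langle Sw,\Pi Sw\rangle.$$

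**Proposition 2.** For each $\beta>0$, exactly one of the following holds.

(A) There are $\Pi\in\mathcal M_\beta$ and $c>0$ with
$$\sigma_\Pi(Gv,v)\le-c\|v\|^2\quad\text{for all }v\in l^2.\tag{13}$$

(B) Some $X$ with $\nu(X)\le\beta$ balances an element of $\mathcal K$.

*Proof.* See Appendix D. ∎

Let $\beta^*$ be the supremum of the levels $\beta$ at which (A) holds. The following is the main result.

**Theorem 2.** Under Assumptions 1–3,
$$r_{\rm ms}=r_{\rm as}=\beta^*.$$

*Proof.* Suppose that (A) holds and $\nu(\delta)\le\beta$. For $t\in[0,1]$ and $v\in l^2$, put $e=v-t\Delta Gv$. By (12) and (13),
$$c\|v\|^2\le\sigma_\Pi(Gv,v-e)-\sigma_\Pi(Gv,v)\le c'\|e\|(\|v\|+\|e\|).$$
So $I-t\Delta G$ is bounded below, uniformly in $t$. It is invertible at $t=0$, hence at $t=1$ by the method of continuity. By Lemma 1 the loop is EMSS. Thus $\beta^*\le r_{\rm ms}\le r_{\rm as}$.

If $\beta>\beta^*$, then (B) holds, and Theorem 1 gives $r_{\rm as}\le\beta$. ∎

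**Corollary 1.** Let Assumptions 1 and 2 hold. Let $\Delta=\operatorname{diag}_j(I_{k_j}\otimes\Delta_j)$, where the $\Delta_j$ are arbitrary stable $m_j\times m_j$ systems, and let the size be $\max_j\|\Delta_j\|$. Then
$$r_{\rm ms}=r_{\rm as}=\Big(\inf_{\mathcal D}\|\mathcal DG\mathcal D^{-1}\|\Big)^{-1},$$
where $\mathcal D=\operatorname{diag}_j(D_j\otimes I_{m_j})$ ranges over constant invertible matrices.

*Proof.* Since $\mathcal D$ commutes with $\Delta$, a Neumann series and Lemma 1 give the lower bound for $r_{\rm ms}$.

Let $\gamma>0$ be smaller than the infimum. For $\Gamma=YY^\top\in\mathcal K$ with $Y\in\mathbb R^{2r\times h}$, group the rows of $Y_z$ in block $j$ into $k_j$ vectors of $\mathbb R^{m_j}\otimes\mathbb R^h$. Their Gram matrix $\Gamma_z^j$ depends linearly on $\Gamma$. Define $\Gamma_v^j$ in the same way.

Some $\Gamma\in\mathcal K$ satisfies $\Gamma_z^j\ge\gamma^2\Gamma_v^j$ for all $j$. Otherwise, separation and compactness would give $P_j>0$ with $\sum_j\operatorname{tr}P_j(\Gamma_z^j-\gamma^2\Gamma_v^j)<0$ on $\mathcal K$. Then $D_j=P_j^{1/2}$ would achieve a norm of at most $\gamma$, a contradiction.

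For this $\Gamma$ and each $j$, a linear map of norm at most $1/\gamma$ on $\mathbb R^{m_j}\otimes\mathbb R^h$ sends the $z$-vectors to the $v$-vectors. The $h\times h$ blocks of these maps form a tuple that balances $\Gamma$. Theorem 1 gives $r_{\rm as}\le1/\gamma$. ∎

## 5 Robust Stability

### 5.1 The State-Space Test

**Proposition 3.** Let $\Pi\in\mathcal M_\beta$. Then (13) holds for some $c>0$ if and only if there is a bounded measurable $P\gg0$ with
$$\begin{bmatrix}A^\top\\B^\top\end{bmatrix}\mathcal E(P)\begin{bmatrix}A&B\end{bmatrix}-\begin{bmatrix}P&0\\0&0\end{bmatrix}+\begin{bmatrix}C&0\\0&I\end{bmatrix}^\top\Pi\begin{bmatrix}C&0\\0&I\end{bmatrix}\ll0.\tag{14}$$

*Proof.* Summing (14) along a trajectory gives (13).

Conversely, (12) with $\delta=0$ gives $\Pi_{zz}\ge0$. An impulse in (13) then gives $W:=-\Pi_{vv}>0$, because $G$ is strictly causal. With $K=W^{-1}\Pi_{vz}$ and $R=\Pi_{zz}+K^\top WK$,
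$$\sigma_\Pi(z,v)=\|R^{1/2}z\|^2-\|W^{1/2}(v-Kz)\|^2.$$
Thus $\sigma_\Pi(z,tKz)\ge0$ for $t\in[0,1]$. As in the proof of Theorem 2, the system with state matrix $A+BKC$ is EMSS. By (13), its norm from $W^{1/2}(v-Kz)$ to $R^{1/2}z$ is less than one. Apply Lemma 2 and return to the variables $(x,v)$. ∎

Under Assumptions 1–3, the radius is therefore the supremum of those $\beta$ for which (11) and (14) are feasible. For fixed $\beta$ both are linear in all unknowns, and only $P$ depends on the mode.

### 5.2 Finite MJLSs

For finite $\Theta$, conditions (11) and (14) form an LMI of size polynomial in $|\Theta|,n,r,d,m$. The systems built in Proposition 1 have very large order. For norm bounds and mean-square stability, this can be avoided.

**Theorem 3.** Let the chain be finite, irreducible and not a deterministic cycle, and let $\nu$ be a norm of the form (4). Then $r_{\rm ms}$ does not change if each $\delta_i$ is restricted to at most $4|\Theta|\,r\,(2n+r+1)$ states.

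*Proof.* See Appendix E. ∎

### 5.3 Conservatism on Deterministic Cycles

**Proposition 4.** For every deterministic cycle there are a plant and a structure with $\beta^*\le1$ and $r_{\rm ms}=\infty$.

*Proof.* Put $d=|\Theta|^2+1$ and identify $\mathbb R^r$ with the exterior algebra of $\mathbb R^d$. Let $E_i=e_i\wedge\cdot$ and $\nu(\delta)=\max_i\|\delta_i\|$. Put $\omega_0=1$ and $\omega_j=e_j\wedge\dots\wedge e_1$. Let $Q$ fix all elements of degree less than $d$ and send $\omega_d$ to $\omega_0$. The plant is $z(k+1)=Qv(k)$.

Consider the periodic input $v(k)=\omega_{j+1}$ for $k\equiv j\pmod d$, $0\le j<d$. Its long truncations show that $YY^\top\in\mathcal K$, where $Y$ has the columns $d^{-1/2}\operatorname{col}(\omega_{i-1},\omega_i)$, $1\le i\le d$. The tuple $X_i=e_ie_i^\top$ balances this matrix. By Proposition 2, $\beta^*\le1$.

On the other hand, $G\Delta=\sum_iQE_i\otimes a_i$, where $a_i$ is $\delta_i$ followed by a delay. This operator annihilates degree $d$ and raises the other degrees by one modulo $d$. On degree zero its $d$-th power is
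$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,a_{\sigma(d)}\cdots a_{\sigma(1)},$$
summed over permutations. For each initial mode, the $a_i$ are causal and $|\Theta|$-periodic. They are therefore $|\Theta|\times|\Theta|$ matrices over the commutative ring of formal power series. An alternating multilinear function of more than $|\Theta|^2$ such matrices vanishes. Hence $(G\Delta)^{2d}=0$, and by Lemma 1 the loop is EMSS for every $\delta$. ∎

Among the chains satisfying Assumption 1, the formula of Theorem 2 thus holds for all plants and structures if and only if Assumption 2 holds.

## 6 An Application to NCSs

**Example 1 (random delays).** Xiao et al. (2025) study a plant $\dot x_c=A_cx_c+B_cu_c$, sampled with period one, whose input arrives with a delay $\vartheta(k)\in[0,0.4]$. Put
$$W_1(\ell)=\int_0^\ell e^{A_c(1-t)}B_c\,dt,\qquad W_2(\ell)=\int_\ell^1e^{A_c(1-t)}B_c\,dt.$$
Let the controller be $u=Kz+v$, with $z(k)=x_c(k)$ and implementation error $v=\Delta z$. In the state $\operatorname{col}(x_c(k),u(k-1))$,
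$$A=\begin{bmatrix}e^{A_c}+W_2K&W_1\\K&0\end{bmatrix},\qquad B=\begin{bmatrix}W_2\\I\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix}.$$
If $v$ and $z$ differ in dimension, pad with zeros.

Their delay chain has a triangular transition density that satisfies $g(\ell,t)\ge12.5\min(t,0.4-t)$. Doeblin's condition gives Assumption 1, and Assumption 2 is clear. Whenever $K$ stabilizes the nominal loop, (11) and (14) therefore give the exact tolerance to delay-dependent dynamic errors. This holds for any pattern of affected controller entries.

**Example 2 (packet losses).** Let $\vartheta(k)\in\{0,1\}^r$ record arrivals on $r$ links. Arrivals are independent across links and time, with probabilities $p_j\in(0,1)$. For $a,b\in\mathbb R^r$, consider
$$x(k+1)=ab^\top v(k),\qquad z(k)=\operatorname{diag}(\vartheta(k))\,x(k),\qquad\Delta=\operatorname{diag}(\delta_j).$$
For diagonal $\mathcal D$ we have $\|\mathcal DG\mathcal D^{-1}\|=|\mathcal D\operatorname{diag}(\sqrt{p_j})a|\,|\mathcal D^{-1}b|$. Corollary 1 and the Cauchy–Schwarz inequality give
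$$r_{\rm ms}=r_{\rm as}=\Big(\sum_j\sqrt{p_j}\,|a_jb_j|\Big)^{-1}.$$
With static gains of any size, the state becomes zero after the first simultaneous loss on all links. The equality of the two radii thus depends on allowing dynamics in the uncertainty.

## 7 Conclusions

For ergodic chains with a transition density, other than deterministic cycles, one constant multiplier gives the exact stability radius under structured dynamic jump uncertainty in a bounded LMI-described neighbourhood of zero. Mode-dependent or dynamic multipliers cannot improve this radius, and neither can a passage from mean-square to almost sure stability. Static perturbations and chains without an invariant probability are not settled here. Order bounds are proved only for finite chains, norm constraints and mean-square stability.

## Appendix A. Proof of Lemma 1

By the Markov property, the contribution of $v(t)$ to the state $x(k)$ of a stable system has mean square at most $c\alpha^{k-t}\mathbf E|v(t)|^2$. Young's inequality gives boundedness from the input to the state, and hence to the output.

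Next suppose that the free motions of a system satisfy
$$\sum_k\mathbf E|x(k)|^2\le c\,\mathbf E|x(0)|^2\tag{15}$$
for all bounded $x(0)$ that are functions of $\vartheta(0)$. Define $P$ by $x(0)^\top P(\ell)x(0)=\sum_k\mathbf E_\ell|x(k)|^2$. Then $I\le P\le cI$ and $P=I+A^\top\mathcal E(P)A$ almost everywhere. So $\mathbf E_\ell\{x^\top Px\}$ contracts by the factor $1-1/c$ at each step, and the system is stable.

Sums and cascades satisfy (15) by the first paragraph. In the feedback loop, the loop signal solves $f=Kf+f_0$, where $f_0$ is the free response of $K$. The solution is unique by strict causality, so it equals $(I-K)^{-1}f_0$. Again (15) follows. ∎

## Appendix B. Proof of Lemma 3

It suffices to obtain (iv) with $O(\eta)$. For a signal $y$, let $y_t$ denote $y$ delayed by $t$ steps and evaluated on the shifted chain $\vartheta(t),\vartheta(t+1),\dots$. Then $H(v_t)=(Hv)_t$.

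**Step 1: a probing signal.** Call an input *elementary* if it has finite duration and each $v(k)$ is a finite linear combination of products $\prod_{i\le k}1_{\Lambda_i}(\vartheta(i))$. Such inputs are dense in $l^2$. We may therefore take the $v^j$ elementary, with $\|\sum_j\Gamma(y^j)-I\|\le\eta$ for $y^j=Hv^j$. For deterministic signs $\epsilon_{jt}$, put
$$\bar v=q^{-1/2}\sum_j\sum_{t=1}^q\epsilon_{jt}v^j_t,\qquad\bar y=H\bar v,\qquad\Gamma_\ell=\sum_k\mathbf E_\ell\{\bar y(k)\bar y(k)^\top\}.$$

Expand $\Gamma_\ell$. By the mean ergodic theorem, the diagonal terms converge in $L^2(\pi)$ to $\sum_j\Gamma(y^j)$ as $q\to\infty$. The quantities $\mathbf E_\ell|y^j(k)|^2$ decay exponentially, uniformly in $\ell$. So the cross term with indices $(j,t)\ne(j',t')$ has norm at most $cq^{-1}\alpha^{|t-t'|}$, for some $\alpha<1$. Averaged over all signs, the sum of the cross terms has squared $L^2(\pi)$ norm at most $c'/q$. For large $q$ and suitable signs, therefore, $\|\Gamma_\ell-I\|\le2\eta$ outside a set of arbitrarily small measure.

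Put $p_1(\ell)=\mathbb G(\ell,\Lambda)$ and $p_0=1-p_1$. By Assumption 2 we can fix $\bar v$, a set $U$ with $\pi(U)>0$, and $c_0>0$ such that $\|\Gamma_\ell-I\|\le2\eta$ and $p_0,p_1\ge c_0$ on $U$. By Egorov's theorem we can shrink $U$ so that the $\pi$-densities of $\mathbb G(\ell,\cdot)$, $\ell\in U$, are uniformly integrable. Then, for uniformly bounded functions $\phi_i$ of $(\vartheta(1),\vartheta(2),\dots)$,
$$\phi_i\to0\text{ in probability}\quad\Longrightarrow\quad\sup_{\ell\in U}\mathbf E_\ell|\phi_i|\to0.\tag{16}$$

Define
$$Vu=\sum_tu(t)\bar v_t,\qquad Ns=\sum_ae_a^\top HVs_a=\sum_ts(t)^\top\bar y_t.$$
The operator $V$ is a finite sum of cascades of delays and multiplications by functions of the current mode. So $V$ and $N$ are stable systems, and (i) holds.

Choose $T\ge1$ with $\sum_{k>T}\operatorname{ess\,sup}_\ell(\mathbf E_\ell|\bar y(k)|^2)^{1/2}\le\eta$. Cutting $\bar y$ off after time $T$ turns $N$ into an operator $N_T$ with $\|N-N_T\|\le\eta$.

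**Step 2: windows.** Take $T'>T$ and a finite Borel partition of $\Theta$ that refines $\{U,\Theta\setminus U\}$. A *window* is a sequence $w=(w_1,\dots,w_{|w|})$ of cells with $T\le|w|\le T'$, in which $|w|$ is the first position at or after $T$ whose cell lies in $U$. The events
$$\mathcal A_w=\{\vartheta(i)\in w_i\text{ for }1\le i\le|w|\}$$
are disjoint, and the probability of their union tends to one as $T'\to\infty$.

Each $\bar y(k)$ is bounded and does not depend on $\vartheta(0)$. Condition it on the cells visited at times $1,\dots,T$, and use martingale convergence and (16). For a fine partition and large $T'$, this gives vectors $\zeta_{w,k}$ with
$$\sup_{\ell\in U}\sum_{k=0}^T\mathbf E_\ell|\bar y(k)-\tilde y(k)|^2\le\eta^2,\qquad\tilde y(k)=\sum_w1_{\mathcal A_w}\zeta_{w,k}.\tag{17}$$
Set $\tilde y(k)=0$ for $k>T$. Define two systems with finite impulse response:
$$(W_ws)(t+|w|)=\rho^{|w|}s(t)\prod_{i=1}^{|w|}1_{w_i}(\vartheta(t+i)),\qquad(Z_we)(k)=\sum_{i=0}^T\zeta_{w,i}\,e(k-|w|+i).$$

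**Step 3: coin tosses.** Let $t_0<t_1<\cdots$ be the times of the visits to $U$. The $i$-th *toss* is $b_i=1_\Lambda(\vartheta(t_i+1))$. It is known at time $t_{i+1}$. Given the history up to $t_i$, it equals $b$ with probability $p_b(\vartheta(t_i))\ge c_0$. For $b\in\{0,1\}$ put
$$(R_bf)(t_{i+1})=\rho^{t_{i+1}-t_i}\,1\{b_i=b\}\,f(t_i),$$
and $R_bf=0$ at all other times. This is a strictly causal system. With $\chi=1\{1_\Lambda(\vartheta)=b\}x_1+x_2$, a realization is
$$x_1^+=\rho1_U(\vartheta)f,\qquad x_2^+=\rho(1-1_U(\vartheta))\chi,\qquad R_bf=1_U(\vartheta)\chi.$$
It is stable for $\rho<1$. It is norm continuous at $\rho=1$, because $\sup_{\ell\in U}\mathbf E_\ell(1-\rho^{t_1})^2\to0$ by (16).

Let $D_b$ be multiplication by $1_U/p_b$ followed by $R_b$. For a binary word $\alpha$, let $R_\alpha$ and $D_\alpha$ be the cascades in reading order. At $\rho=1$, successive conditioning gives, for words of equal length,
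$$\langle R_\alpha f,D_{\alpha'}f'\rangle=1\{\alpha=\alpha'\}\,\langle1_Uf,f'\rangle.\tag{18}$$

**Step 4: the clock.** Assign to the windows distinct binary words $\operatorname{code}(w)$ of a common length $l$, each beginning with $0$. Put $L=T'+l+1$. The *marker* is the word $01^L$. The *ticks* are the times $t_i$ for which $b_{i-L-1}\cdots b_{i-1}$ is the marker.

Two occurrences of the marker cannot overlap, so ticks are at least $L+1$ tosses apart. An occurrence starts at any given time with probability at least $\pi(U)c_0^{L+1}$. Birkhoff's theorem then gives $\tau_j/j\to\bar\tau<\infty$.

On $\mathbb R^{L+1}$, with basis $e_0,\dots,e_L$, define
$$P_0e_i=e_1\ (0\le i\le L),\qquad P_1e_0=e_0,\qquad P_1e_i=e_{i+1}\ (1\le i<L),\qquad P_1e_L=0.$$
Define $J'$ by
$$f=e_0s+(P_0R_0+P_1R_1)f,\qquad J's=R_1f_L.$$
This automaton carries a pulse until a complete marker has been read, and then releases it. In particular, it moves a pulse from one tick to the next.

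The $k$-th power of $P_0R_0+P_1R_1$ advances pulses by $k$ tosses. It multiplies them by a matrix of norm at most $\sqrt{L+1}$, which is zero if those tosses contain the marker. Its squared norm is therefore at most
$$(L+1)(1-c_0^{L+1})^{\lfloor k/(L+1)\rfloor},$$
and the Neumann series converges uniformly in $\rho$. Hence $J'$ is stable for $\rho<1$, by Lemma 1, and norm continuous at $\rho=1$. Setting $x_2(0)=1$ in the copy of $R_1$ that acts on $f_0$ produces the free response required in (iii).

Let $\alpha(w,b)$ be the concatenated word $\operatorname{code}(w)\,b\,01^L$. Set
$$J_\rho=J'-2\sum_wR_{\alpha(w,1)}W_w,\qquad M_\rho=\frac12\sum_w\big(D_{\alpha(w,0)}-D_{\alpha(w,1)}\big)Z_w.\tag{19}$$
All these words end with the marker, so (ii) holds.

Consider a pulse that starts at a tick. At most one term of the first sum in (19) transmits it. If one does, the pulse arrives at a tick at most $T'+l+L+2=2L+1$ tosses later, and this must be the next tick. The sum thus only reverses the sign of the pulse carried by $J'$. This proves (iii).

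**Step 5: the estimates.** Let $\rho=1$ and $s\in\mathcal S$. Ticks are more than $T$ steps apart, and the mode at a tick lies in $U$. The responses of $N_T$ to different ticks therefore do not overlap. The Markov property gives $\|N_Ts\|^2=(1+O(\eta))\|s\|^2$, which is the first part of (iv).

Likewise, put $\tilde Ns=\sum_ts(t)^\top\tilde y_t$. This sequence is square summable, though not necessarily adapted. By (17), $\|\tilde Ns-N_Ts\|\le\eta\|s\|$.

We claim that $\langle J's,D_{\alpha(w,b)}f\rangle$ does not depend on $b$. Suppose that $b_i,b_{i+1},\dots$ spell $\alpha=\alpha(w,b)$. A tick must be preceded by $L$ ones. The leading zeros of the code and of the marker therefore exclude any tick strictly between $t_i$ and $t_{i+|\alpha|}$. So $(J's)(t_{i+|\alpha|})=\hat s_i$, where $\hat s_i$ is the value of $s$ at the last tick up to $t_i$, or zero if there is none. Since $\hat s_i$ is known at time $t_i$, conditioning gives
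$$\langle J's,D_{\alpha(w,b)}f\rangle=\sum_i\mathbf E\{\hat s_i^\top f(t_i)\}.$$
The same computation with $|s|$ and $|f|$ shows absolute convergence. This proves the claim, and hence $\langle J's,Me\rangle=0$.

Finally, $W_ws$ is supported on visits to $U$. By (18) and (19),
$$\langle Js,Me\rangle=\sum_w\langle W_ws,Z_we\rangle=\langle\tilde Ns,e\rangle.$$
Since $\|\tilde Ns-Ns\|\le2\eta\|s\|$, the second part of (iv) follows. ∎

## Appendix C. Proof of Lemma 4

Let $X$ balance $\Gamma\in\mathcal K$ with factor $Y^1$. Let $O$ be the orthogonal projection onto the range of $Y^1_v$. Let $\mathcal C_O$ be the convex cone of finite sums of matrices $\Gamma(\operatorname{col}(GOv,Ov))$.

In convex combinations that approximate $\Gamma$, the total energy of the components $(I-O)v$ tends to zero. Since $G$ is bounded, deleting these components does not change the limit. So $\Gamma\in\overline{\mathcal C_O}$.

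Take $\Gamma^0=Y^0Y^{0\top}$ in the relative interior of $\mathcal C_O$. For $\kappa>0$, the matrix $\tilde\Gamma=\Gamma+\kappa^2\Gamma^0$ also lies in the relative interior. It therefore belongs to $\mathcal C_O$, and its range contains the range of every element of $\mathcal C_O$.

The range of $Y_v^0$ lies in that of $Y^1_v$, so $Y^0_v=Y^1_vR$ for some matrix $R$. Put
$$\tilde Y=[Y^1\ \ \kappa Y^0],\qquad\tilde X_i^\top=\begin{bmatrix}X_i^\top&\kappa X_i^\top R\\0&0\end{bmatrix}.$$
Then $\tilde\Gamma=\tilde Y\tilde Y^\top$, and (10) holds for $\tilde Y$ and $\tilde X$. For small $\kappa$ we have $\nu(\tilde X)\le\nu(X)+\eta$.

Let the columns of $Q$ be an orthonormal basis of the range of $\tilde Y^\top$. Put $Y=\tilde YQ$ and $\hat X_i=Q^\top\tilde X_iQ$. These satisfy (10), $YY^\top=\tilde\Gamma$ and $\nu(\hat X)\le\nu(\tilde X)$. The matrix $Y$ has full column rank $h\le2r$. Since $\operatorname{tr}Y_vY_v^\top\ge1$, (10) forces $Y_z\ne0$.

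Every signal $\operatorname{col}(GOv,Ov)$ takes its values in the range of $Y$. So $H=(Y^\top Y)^{-1}Y^\top\operatorname{col}(GO,O)$ has the required properties. ∎

## Appendix D. Proof of Proposition 2

Condition (13) says that $\operatorname{tr}\Pi\Gamma<0$ on $\mathcal K$. If $X$ balances $\Gamma$ and $\nu(X)\le\beta$, then (12) on the Hilbert space $\mathbb R^h$ gives $\operatorname{tr}\Pi\Gamma\ge0$. So (A) and (B) exclude each other.

Suppose that (B) fails. Let $\mathcal C$ be the convex cone of matrices $SM_0S^\top$, where $M_0,\dots,M_d$ are square matrices of order $(d+1)r$ with
$$M_0\ge0,\qquad\operatorname{sym}\sum_{i\ge1}F_i\otimes M_i\le\beta I\otimes M_0,\qquad M_iS_0^\top=M_0S_i^\top\quad(1\le i\le d).\tag{20}$$

Given such matrices, put $W=M_0^{1/2}$. For $\kappa>0$, the tuple $(M_0+\kappa I)^{-1/2}M_i(M_0+\kappa I)^{-1/2}$ has size at most $\beta$. By Assumption 3 it has a limit point $X$ as $\kappa\downarrow0$, and $M_i=WX_iW$. Compress $X$ to the range of $W$. The last condition in (20) then gives $X_iWS_0^\top=WS_i^\top$. Hence $X$ balances $SM_0S^\top$, with $Y=SW$.

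These tuples have a fixed matrix order. By compactness, every element of $\overline{\mathcal C}$ is also balanced by a tuple of size at most $\beta$. So $\overline{\mathcal C}\cap\mathcal K=\emptyset$. Separation gives a symmetric $\Pi$ with $\operatorname{tr}\Pi\Gamma\ge0$ on $\mathcal C$ and $\operatorname{tr}\Pi\Gamma<0$ on $\mathcal K$.

The constraints (20) are strictly feasible: take $M_0=\operatorname{diag}(I_r,\kappa^2I)$ and $M_i=\kappa^2S_i^\top S_0$ with $\kappa$ small. Semidefinite duality gives $\Omega_0\ge0$, $\Omega\ge0$ and $K_i$ such that, identically in the symmetric matrix $M_0$ and in $M_1,\dots,M_d$,
$$\langle S^\top\Pi S,M_0\rangle=\langle\Omega_0,M_0\rangle+\Big\langle\Omega,\beta I\otimes M_0-\sum_iF_i\otimes M_i\Big\rangle+\sum_i\langle K_i,M_iS_0^\top-M_0S_i^\top\rangle.$$
Comparing coefficients gives (11). Thus (A) holds. ∎

## Appendix E. Proof of Theorem 3

Let $\beta>r_{\rm ms}$ and $\eta>0$. By Theorem 2, alternative (B) holds. Take $h,Y,\hat X,H$ from Lemma 4. In this appendix $A_i,B_i,C_i,D_i$ are the matrices of $H$ in mode $i$, and pairs $(i,j)$ range over the transitions with probability $p_{ij}>0$. Let $l\ge3$ be the odd member of $\{n+r,n+r+1\}$, and put $\kappa=(|\Theta|l)^{-1/2}$.

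We construct a response $y=Hv$, an $\mathbb R^l$-valued signal $u$ with $\inf_k\mathbf E|u(k)|^2>0$, and stable systems $\mathfrak A$ and $\mathfrak B$. Each system will have norm at most $1+\eta$ and $|\Theta|h(l+n)$ states. For every $\xi\in\mathbb R^h$, from suitable initial states depending on $\vartheta(0)$, they will act as
$$\mathfrak A:\ \xi^\top y\mapsto\kappa\,\xi\otimes u,\qquad\mathfrak B:\ \kappa\,\xi\otimes u\mapsto\xi^\top y.\tag{21}$$
The tuple $\delta=\mathfrak B(\hat X\otimes I_l)\mathfrak A$ then obeys the order bound. By (4), its size is at most $(1+\eta)^2(\beta+\eta)$. As in Theorem 1, the loop has a free motion along which a nonzero multiple of $u$ is a bounded linear function of the state. So the loop is not EMSS, and the theorem follows.

**Step 1: a generator.** Let $\Sigma_i$ be the sum, over time and over the inputs from Lemma 4, of
$$\mathbf E\{\operatorname{col}(x,v)\operatorname{col}(x,v)^\top1\{\vartheta=i\}\}.$$
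Factor $\Sigma_i=\Psi_i\Psi_i^\top$ with $\Psi_i=\operatorname{col}(\Psi_i^x,\Psi_i^v)\in\mathbb R^{(n+r)\times l}$. Since the initial states are zero,
$$\Psi_j^x\Psi_j^{x\top}=\sum_ip_{ij}[A_i\ B_i]\Sigma_i[A_i\ B_i]^\top,\qquad\sum_i[C_i\ D_i]\Sigma_i[C_i\ D_i]^\top=I_h.$$
By the first identity and extension of an isometry, there are $l\times l$ matrices $Z^0_{ji}$ with
$$\Psi_j^xZ^0_{ji}=\sqrt{p_{ij}}\,[A_i\ B_i]\Psi_i,\qquad\sum_iZ^0_{ji}Z_{ji}^{0\top}=I\quad\text{for each }j.$$
Let $\mathcal Z$ be the manifold of families $Z$ that satisfy the last condition. For $Z\in\mathcal Z$, set
$$v(k)=\Psi_i^vu(k),\qquad u(k+1)=p_{ij}^{-1/2}Z_{ji}u(k)\qquad\text{when }\vartheta(k)=i,\ \vartheta(k+1)=j.$$
Take $u(0)\ne0$, $x(0)=0$ and $y=Hv$. The remainder $\tilde x=x-\Psi^x_{\vartheta}u$ obeys
$$\tilde x(k+1)=A_i\tilde x(k)+p_{ij}^{-1/2}\Psi_j^x(Z^0_{ji}-Z_{ji})u(k).\tag{22}$$

**Step 2: irreducibility.** Call $Z$ *irreducible* if complex subspaces with $Z_{ji}\mathcal V_i\subset\mathcal V_j$ must be all zero or all $\mathbb C^l$. We show that irreducible families are dense in $\mathcal Z$.

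The transition graph is strongly connected and is not a cycle. So at least two edges lie outside an undirected spanning tree. Attach a cyclic permutation matrix to one of them, $\operatorname{diag}(-1,1,\dots,1)$ to another, and $I$ to all remaining edges. Divide each matrix by the square root of the in-degree of the edge's endpoint. Invariant subspaces then have equal dimensions, agree along the tree, and are invariant under two matrices that generate the full matrix algebra. So this family is irreducible.

The manifold $\mathcal Z$ is a product of Stiefel manifolds. Its only disconnected factors are orthogonal groups. Since $l$ is odd, sign changes carry our example into every component. By Burnside's theorem, irreducibility means that the edge maps and the projections onto the modes generate all matrices on $\bigoplus_i\mathbb C^l$. In each component it thus follows from the nonvanishing of a polynomial that is not identically zero there. Density follows by analyticity.

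For irreducible $Z$, put $\mathcal L(R)_j=\sum_iZ_{ji}R_iZ_{ji}^\top$. We need two Perron–Frobenius facts (Evans and Høegh-Krohn, 1978).

- The fixed points of $\mathcal L$ are the multiples of $I$. Indeed, subtract a multiple of $I$ from a Hermitian fixed point so that it becomes positive semidefinite and singular. Its ranges form an invariant family, so it is zero.
- The adjoint $\mathcal L^*$ has a fixed point $\varrho>0$. Indeed, it is positive and preserves the total trace, so it has a nonzero fixed point $\varrho\ge0$. The kernels of $\varrho$ form an invariant family, so they vanish.

By the first fact, the range of $\mathcal L^*-I$ consists of the families of total trace zero. By the second, $\mathbf E\{u^\top\varrho_\vartheta u\}$ is constant, so $\inf_k\mathbf E|u(k)|^2>0$.

**Step 3: storage functions.** Let $\chi=(\mathbf u,\tilde{\mathbf x})$ stack $h$ copies $(u_a,\tilde x_a)$ of the generator, with dynamics $\chi^+=T_{ji}\chi$. Consider the two outputs
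$$\sum_ae_a^\top\big([C_i\ D_i]\Psi_iu_a+C_i\tilde x_a\big)\qquad\text{and}\qquad\kappa\mathbf u.$$
Along the motion $(u_a,\tilde x_a)=\xi_a(u,\tilde x)$ they are the two signals in (21). Denote them by $\alpha_i\chi$ and $\omega_i\chi$, in either order.

For a family $\Upsilon$ of symmetric matrices on $\mathbb R^h\otimes\mathbb R^l$, let $\operatorname{Tr}\Upsilon$ be the $h\times h$ matrix obtained by taking the trace of each $l\times l$ block and summing over modes. At $\tilde{\mathbf x}=0$, the squared norms of both outputs have $\operatorname{Tr}$ equal to $I_h$. Young's inequality therefore gives $\Upsilon$ and $c$, independent of $Z$, with
$$(1+\eta)^2|\alpha_i\chi|^2-|\omega_i\chi|^2\ge\mathbf u^\top\Upsilon_i\mathbf u-c|\tilde{\mathbf x}|^2,\qquad\operatorname{Tr}\Upsilon>0.$$

Choose $\eta'>0$ with $\operatorname{Tr}\Upsilon'>0$, where $\Upsilon'=\Upsilon-\eta'I$. By (22) and the stability of $H$, some positive definite mode-dependent form in $\tilde{\mathbf x}$ has expected increment at most $-(c+1)|\tilde{\mathbf x}|^2+\eta'|\mathbf u|^2$ for all $Z$ near $Z^0$. Fix an irreducible $Z$ that is close enough for both orders of the outputs.

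By Step 2 we can solve, block by block,
$$\mathcal L^*(R)-R=\Upsilon'-\kappa^2\operatorname{Tr}\Upsilon'\otimes I_l.$$
The right side is strictly smaller than $\Upsilon'$. Symmetrize $R$ and add a large multiple of $I_h\otimes\varrho$, so that $R>0$. Adding the forms in $\mathbf u$ and $\tilde{\mathbf x}$ gives $Q_i>0$ with
$$\sum_jp_{ij}T_{ji}^\top Q_jT_{ji}+\omega_i^\top\omega_i<\bar Q_i:=Q_i+(1+\eta)^2\alpha_i^\top\alpha_i.\tag{23}$$

**Step 4: realization.** Given a state $\chi$ and an input $e$ in mode $i$, put
$$\hat\chi=\bar Q_i^{-1}\big(Q_i\chi+(1+\eta)^2\alpha_i^\top e\big).$$
Output $\omega_i\hat\chi$, and store $T_{ji}\hat\chi$ for every $j$. At the next step, take as $\chi$ the stored vector that belongs to the new mode. This is a system of the form (1) with $|\Theta|h(l+n)$ states.

If $e=\alpha_i\chi$, then $\hat\chi=\chi$. The two orders of the outputs therefore give the two maps in (21). In general $\hat\chi$ is a least-squares projection, so
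$$\hat\chi^\top\bar Q_i\hat\chi\le\chi^\top Q_i\chi+(1+\eta)^2|e|^2.$$
Together with (23), this shows that both systems are stable and have norm at most $1+\eta$. ∎

## References

Aberkane, S., and Dragan, V. (2015). Robust stability and robust stabilization of a class of discrete-time time-varying linear stochastic systems. *SIAM J. Control Optim.*, 53.

Augat, M., Jury, M. T., and Pascoe, J. E. (2020). Effective noncommutative Nevanlinna–Pick interpolation in the row ball, and applications. arXiv:2005.07556.

Ball, J. A., Groenewald, G. J., and ter Horst, S. (2014). Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting. arXiv:1408.0519.

Blecher, D. P., and Read, C. J. (2014). Order theory and interpolation in operator algebras. *Studia Math.*, 225.

Dragan, V., Morozan, T., and Stoica, A.-M. (2010). *Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems*. Springer.

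Evans, D. E., and Høegh-Krohn, R. (1978). Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*, 17.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 44.

Helton, J. W., Klep, I., and McCullough, S. (2012). The convex Positivstellensatz in a free algebra. *Adv. Math.*, 231.

Keane, M., and Smorodinsky, M. (1977). A class of finitary codes. *Israel J. Math.*, 26.

Khong, S. Z., and Kao, C.-Y. (2019). Converse theorems for integral quadratic constraints. arXiv:1905.10600.

Li, L., Ugrinovskii, V. A., and Orsi, R. (2007). Decentralized robust control of uncertain Markov jump parameter systems via output feedback. *Automatica*, 43.

Megretski, A., and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42.

Megretski, A., and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3.

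Meinsma, G., Iwasaki, T., and Fu, M. (2000). When is (D,G)-scaling both necessary and sufficient. *IEEE Trans. Automat. Control*, 45.

Packard, A., and Doyle, J. (1993). The complex structured singular value. *Automatica*, 29.

Paganini, F. (1996). *Sets and Constraints in the Analysis of Uncertain Systems*. PhD thesis, California Institute of Technology.

Poolla, K., and Tikku, A. (1995). Robust performance against time-varying structured perturbations. *IEEE Trans. Automat. Control*, 40.

Scherer, C. W. (2001). LPV control and full block multipliers. *Automatica*, 37.

Shalit, O. M., and Shamovich, E. (2025). A spectral radius for matrices over an operator space. arXiv:2501.01325.

Shamma, J. S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 39.

Todorov, M. G., and Fragoso, M. D. (2013). A new perspective on the robustness of Markov jump linear systems. *Automatica*, 49.

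Toker, O., and Özbay, H. (1998). On the complexity of purely complex μ computation and related problems in multidimensional systems. *IEEE Trans. Automat. Control*, 43.

Xiao, C., Hou, T., and Zhang, W. (2024). Stability and bounded real lemmas of discrete-time MJLSs with the Markov chain on a Borel space. *Automatica*, 169.

Xiao, C., Hou, T., Zhang, W., and Deng, F. (2025). Small gain theorem-based robustness analysis of discrete-time MJLSs with the Markov chain on a Borel space and its application to NCSs. arXiv:2502.14188.
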